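# Learning Provably with Square-Root Memory in Online Matrix Sensing: A Tight Trade-off via Simulated Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting linear measurements of an unknown $n\times n$ matrix is a basic learning task, and it includes the online learning of quantum states. Lifted convex methods solve it for arbitrary measurements, but they store $n^2$ numbers. Factorized and sketched methods store at least $n$. Yet about $\sqrt n$ bits are known to suffice for *describing* a good predictor. This paper determines, up to logarithmic factors, how much memory is needed to *learn* one.

In a way that resembles the simulated lifting of Shen et al. (2026), we simulate the descent directions of the lifted problem inside a small subspace. Projection can inflate the measurements of these directions polynomially. We prove that the inflation can always be cancelled by a short linear correction, which can itself be learned online.

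For any fixed accuracy and any $s\ge\tilde\Omega(\sqrt n)$, the resulting polynomial-time learner uses $s$ bits and competes with every matrix of unit nuclear norm after $\tilde O(1+n/s)$ rounds. This holds for every bounded sequence of measurements and labels fixed in advance. The trade-off is tight: every learner needs $\Omega(n/s)$ rounds, and with $o(\sqrt n)$ bits no number of rounds suffices. In particular, a state on $q$ qubits can be learned online with $2^{q/2}\operatorname{poly}(q)$ bits, and the exponent $1/2$ is optimal.

## 1 Introduction

Over-parameterization makes learning easier at a cost in memory. Matrix sensing shows both effects, and its algorithms fall into two broad groups.

The first group lifts the unknown factor to a full matrix. The problem becomes convex, and matrix multiplicative weights learns from arbitrary bounded measurements in $O(\log n)$ rounds (Tsuda et al., 2005; Aaronson et al., 2018). The second group keeps a thin factor (Burer and Monteiro, 2003). It stores only a few vectors of length $n$, but can stall at spurious solutions.

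Shen et al. (2026) proposed a way between the two. They treat the lifted landscape as an oracle for descent directions, confine the lifted dynamics to a small subspace, and simulate those dynamics without forming the lifted variable. They use this to leave a local minimum of a fixed objective. We take up their aim of avoiding the cost of lifting, for a different question:

> How much memory does it take to learn a matrix from a stream of arbitrary measurements, and how does the learning time depend on that memory?

To our knowledge, all earlier methods use at least $n$ bits, while communication complexity rules out only $o(\sqrt n)$. We close this gap. The table compares the bounds at fixed accuracy, with logarithmic factors omitted.

| Method | Memory | Rounds |
|---|---|---|
| Matrix multiplicative weights | $n^2$ | $1$ |
| Random projection with online gradient descent | $n$ | $n$ |
| Buzaglo et al. (2026) combined with online Frank–Wolfe | $n$ | $1$ |
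| **This paper** | any $s\ge\sqrt n$ | $1+n/s$ |
| Lower bound | any $s$ | $n/s$ |
| Lower bound | $s\ll\sqrt n$ | $\infty$ |

The main difficulty is that the learner cannot store even one direction of the lifted problem. It must work with projected directions, whose measurements need not resemble those of any admissible matrix. Our main technical task is to repair this mismatch within the same memory.

Section 2 reviews earlier work and Section 3 states the results. Section 4 treats a single simulated direction, and Section 5 combines many of them. Section 6 proves the lower bounds, and Section 7 concludes.

### 1.1 Problem Setup and Preliminaries

**Problem Setup.** An adversary fixes in advance a sequence of matrices $A_t\in\mathbb R^{n\times n}$ with $\|A_t\|_2\le1$ and labels $b_t\in[-1,1]$. In round $t$ the learner reads $A_t$, predicts $\hat b_t$, and then sees $b_t$. Its regret is

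$$
\mathrm{Reg}_T=\sum_{t=1}^T|\hat b_t-b_t|-\min_{\|M\|_*\le1}\sum_{t=1}^T|\langle A_t,M\rangle-b_t|. \tag{1}
$$

We assume no restricted isometry property, rank bound or data distribution.

An *$s$-bit learner* is a randomized algorithm that carries at most $s\ge1$ bits between rounds. Our lower bounds give it unlimited computation, the round number and a random string for free. Our algorithm counts its seeds, counters and workspace against $s$, and reads each entry of $A_t$ once.

The *learning time* $T_\varepsilon(n,s)$ is the least $T_0\ge1$ such that some $s$-bit learner has $\mathbb E\,\mathrm{Reg}_T\le\varepsilon T$ for every sequence and every $T\ge T_0$.

Online learning of quantum states is a special case. Replace each complex matrix by its real representation of twice the size, and halve the representation of the state.

**Basic Example.** Let $\Omega_1,\Omega_2\in\mathbb R^{n\times m}$ have independent entries $\pm m^{-1/2}$, and replace $A$ by $\Omega_1^\top A\Omega_2$. For $m\gg\sqrt n$, this preserves the measurements of a fixed comparator (Proposition 4.1). However, for orthogonal $A$,

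$$
\mathbb E\|\Omega_1^\top A\Omega_2\|_2^2\ge\tfrac1m\,\mathbb E\|\Omega_1^\top A\Omega_2\|_F^2=n/m .
$$

A direction learned in the small space can therefore have measurements of size $\sqrt{n/m}$. The usual Frank–Wolfe bound then asks for $n/m$ directions of length $m$, and the memory is again $n$.

**Short Preliminaries.** For $0<\mu\le1$, we smooth the loss as

$$
f_t(p)=\min_{q}\Big\{|q-b_t|+\frac{(p-q)^2}{2\mu}\Big\},\qquad f_t'(p)=\operatorname{clip}_1\Big(\frac{p-b_t}{\mu}\Big),
$$

where $\operatorname{clip}_c$ is the projection onto $[-c,c]$. We use three properties.

- **(F1)** $|p-b_t|-\mu/2\le f_t(p)\le|p-b_t|$.
- **(F2)** $f_t$ is convex, $|f_t'|\le1$, and $f_t'$ is $1/\mu$-Lipschitz.
- **(F3)** Applying $\operatorname{clip}_2$ to $p$ does not increase $f_t(p)$ and does not change $f_t'(p)$.

We also use the moment form of the Hanson–Wright inequality (Hanson and Wright, 1971; Rudelson and Vershynin, 2013). There is an absolute constant $C_H$ such that, for a vector $\xi$ of independent uniform signs, any square matrix $Q$ and any $p\ge1$,

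$$
\big(\mathbb E|\xi^\top Q\xi-\operatorname{Tr}Q|^p\big)^{1/p}\le C_H\big(\sqrt p\,\|Q\|_F+p\,\|Q\|_2\big). \tag{2}
$$

For even $p$, the left side is the same for $2p$-wise independent signs.

### 1.2 Notation

For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For vectors, $\|\cdot\|$ is the Euclidean norm. The set $\mathcal D_d$ consists of the positive semidefinite $d\times d$ matrices of trace one. Logarithms are natural, and tildes on asymptotic notation hide powers of $\log n$.

## 2 Background and Related Work

### 2.1 Learning with Bounded Memory

Shamir (2014) and Steinhardt and Duchi (2015) showed that limited memory slows down sparse estimation. Srinivas et al. (2022) and Peng and Rubinstein (2023) developed memory–regret trade-offs for prediction with experts. These settings correspond to diagonal measurements.

Random projection (Arriaga and Vempala, 2006) also applies to matrices. Since $\|A_t\|_F\|M\|_F$ can be $\sqrt n$, it needs dimension of order $n$.

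### 2.2 Short Descriptions of Quantum States

Raz (1999) and Gosset and Smolin (2019) showed that $\tilde O(\sqrt n)$ bits describe a unit vector well enough to estimate any one bounded quadratic measurement. Gavinsky et al. (2008) proved a matching one-way communication lower bound. The encoders in these works receive the whole vector. They do not show how to build the description from a stream of measurements.

### 2.3 Lifting and Its Simulation

Ma et al. (2023) introduced the tensor lifting that Shen et al. (2026) simulate. The escape directions in both works are built from the lowest eigenvector of the matrix gradient. That eigenvector is also the Frank–Wolfe direction of the semidefinite lift (Hazan, 2008), which is the lift we simulate. We share the aim of Shen et al., but use none of their theorems.

Yurtsever et al. (2017) simulate offline Frank–Wolfe with sketches of size at least $n$. Carmon et al. (2019) sketch matrix multiplicative weights but keep the accumulated gradient. Garber (2019) asked whether a single vector suffices for adversarial online PCA. Buzaglo et al. (2026) answered this with Oja's algorithm and one random heavy-tailed step size. We use their method as a subroutine, and stack copies of it as in online gradient boosting (Beygelzimer et al., 2015a; Chen et al., 2018).

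Bilinear sketches (Andoni and Nguyen, 2013) and sketches with limited independence (Clarkson and Woodruff, 2009) are also standard. The new step is the correction mechanism of Lemma 4.3 and Theorem 4.5, together with its cancellation across layers in Section 5. This is what takes the memory below $n$.

## 3 Main Results

### 3.1 Learning with Sublinear Memory

**Theorem 3.1 (Upper bound, informal).** *Fix $\varepsilon>0$. For every $s\ge C_\varepsilon\sqrt n\log^3n$, a polynomial-time $s$-bit learner reaches average regret $\varepsilon$ after $\tilde O(1+n/s)$ rounds.*

At the smallest memory, both the memory and the learning time are $\tilde O(\sqrt n)$. On realizable sequences the result also gives a mistake bound (Corollary 5.4).

### 3.2 The Memory–Time Trade-off

**Theorem 3.2 (Tight trade-off).** *Fix $\varepsilon\in(0,1/8)$. There are constants $c,C_\varepsilon>0$ such that, for all large $n$,*

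$$
T_\varepsilon(n,s)=
\begin{cases}
\infty, & s\le c\sqrt n,\\[2pt]
\tilde\Theta(1+n/s), & s\ge C_\varepsilon\sqrt n\log^3 n .
\end{cases}
$$

This follows from Corollary 5.3 and Propositions 6.1 and 6.2. Both lower bounds use independent, identically distributed, noiseless measurements of a rank-one matrix.

The $n/s$ lower bound uses only diagonal matrices. Thus, above the $\sqrt n$ threshold, general measurements cost only logarithmic factors more than commuting ones.

## 4 Single-Direction Simulation (Special Case)

We first simulate one descent direction, in four steps.

- We project the lifted problem and show that the comparator survives.
- We show that every projected direction has a bounded correction.
- We recall how to track a direction with one vector.
- We learn the correction online.

### 4.1 Projection of the Lifted Problem

Fix an integer $m\ge1$, and let $m'=C_1m$ for a sufficiently large absolute integer $C_1$. Draw three independent matrices

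$$
\Omega_1,\Omega_2\in\{\pm m^{-1/2}\}^{n\times m},\qquad \Phi\in\{\pm m'^{-1/2}\}^{m'\times n^2},
$$

each with $4m$-wise independent uniform signs. Each is generated by a random polynomial of degree below $4m$ over a binary field, so the seeds take $O(m\log(2nm))$ bits. Define

$$
S_t=\begin{bmatrix}0&\Omega_1^\top A_t\Omega_2\\ \Omega_2^\top A_t^\top\Omega_1&0\end{bmatrix}\in\mathbb R^{2m\times2m},
\qquad
a_t=\frac{\Phi\operatorname{vec}(A_t)}{\sqrt m}\in\mathbb R^{m'} .
$$

The matrix $S_t$ is too large to store. However, $a_t$ and $S_tw$ are linear in $A_t$. For a stored vector $w$, both can be accumulated in one pass over the entries of $A_t$ using $O(m)$ numbers.

**Proposition 4.1 (The comparator survives).** *For every $M$ with $\|M\|_*\le1$ there is $W\in\mathcal D_{2m}$, depending only on $M,\Omega_1,\Omega_2$, such that for every $t$,*

$$
\mathbb E\,\big|\langle S_t,W\rangle-\langle A_t,M\rangle\big|\le\frac4{\sqrt m}+\frac{2\sqrt n}m .
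$$

The proof, a second-moment computation, is in Appendix A.1. The last term is where the $\sqrt n$ threshold enters.

### 4.2 Correcting a Projected Direction

An *epoch* is a set $I$ of $B\le m$ consecutive rounds. Put $G=\sqrt{2n/m}$.

**Proposition 4.2 (Uniform domination).** *There is an absolute constant $\kappa\ge2$ such that, for each epoch $I$, the following holds with probability at least $1-2\cdot4^{-m}$:*

$$
\max_{t\in I}\|a_t\|\le G,\qquad
\Big\|\sum_{t\in I}c_tS_t\Big\|_2\le\kappa\Big(\sum_{t\in I}|c_t|+\Big\|\sum_{t\in I}c_ta_t\Big\|\Big)\quad\text{for all }c\in\mathbb R^I. \tag{3}
$$

The proof is in Appendix A.2. The proposition says that whenever projection inflates a combination of measurements, the short vectors $a_t$ detect it. Uniformity in $c$ matters because the learner's gradients depend on the sketch. By duality, the inflation can also be removed.

**Lemma 4.3 (Bounded correction).** *Assume (3). For every unit vector $w\in\mathbb R^{2m}$ there is $\theta^\circ$ with $\|\theta^\circ\|\le\kappa$ such that*

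$$
q_t:=w^\top S_tw+\langle\theta^\circ,a_t\rangle\in[-\kappa,\kappa]\qquad\text{for all }t\in I.
$$

*Proof.* By the minimax theorem and (3),

$$
\min_{\|\theta\|\le\kappa}\max_{\|c\|_1\le1}\sum_tc_t\big(w^\top S_tw+\langle\theta,a_t\rangle\big)
=\max_{\|c\|_1\le1}\Big\{w^\top\Big(\sum_tc_tS_t\Big)w-\kappa\Big\|\sum_tc_ta_t\Big\|\Big\}\le\kappa .\qquad\square
$$

### 4.3 Tracking the Oracle Direction

**Lemma 4.4 (After Buzaglo et al., 2026).** *Let $0\preceq H_1,\dots,H_N\preceq I_d$ be fixed. Draw $w_1$ uniformly from the unit sphere. Independently, let $\eta=1/(\sqrt N\cos\vartheta)$ with $\vartheta$ uniform on $[0,\pi/2)$. Set*

$$
w_{e+1}=\frac{(I_d+\eta H_e)w_e}{\|(I_d+\eta H_e)w_e\|}.
$$

*Then*

$$
\lambda_{\max}\Big(\sum_eH_e\Big)-\mathbb E\sum_ew_e^\top H_ew_e\le\sqrt N\,\big(3+\log(dN)\big).
$$

We claim no novelty for this lemma. Appendix A.3 proves the form stated here.

### 4.4 Formal Theorem and Limitations of the Single-Direction Simulation

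The correction $\theta^\circ$ depends on the whole epoch, so it must be learned. Let $\Pi$ be the projection onto the ball of radius $7\kappa$, and let $\alpha=7\kappa/(G\sqrt B)$. Given baseline predictions $p_t'$, a unit vector $w$ and a weight $\gamma\in(0,1]$, start the epoch with $\theta=0$ and set

$$
\begin{aligned}
p_t&=\operatorname{clip}_2\Big((1-\gamma)p_t'+\gamma\big(w^\top S_tw+\langle\theta_t,a_t\rangle\big)\Big),\\
g_t&=f_t'(p_t),\qquad \theta_{t+1}=\Pi(\theta_t-\alpha g_ta_t).
\end{aligned} \tag{4}
$$

**Theorem 4.5 (Single-direction simulation).** *Assume (3). Let $q_t$ be as in Lemma 4.3, and let $z=\sum_{t\in I}g_ta_t$. Then*

$$
\sum_{t\in I}f_t(p_t)\le\sum_{t\in I}f_t\big((1-\gamma)p_t'+\gamma q_t\big)+\gamma\kappa\big(7G\sqrt B-6\|z\|\big). \tag{5}
$$

*Proof.* Before clipping, $p_t$ equals $(1-\gamma)p_t'+\gamma q_t+\gamma\langle\theta_t-\theta^\circ,a_t\rangle$. By (F3) and convexity,

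$$
f_t(p_t)\le f_t\big((1-\gamma)p_t'+\gamma q_t\big)+\gamma g_t\langle\theta_t-\theta^\circ,a_t\rangle .
$$

For every $\|\theta\|\le7\kappa$, the online gradient descent bound (Zinkevich, 2003) gives

$$
\sum_{t\in I}g_t\langle\theta_t-\theta,a_t\rangle\le\frac{(7\kappa)^2}{2\alpha}+\frac{\alpha G^2B}2=7\kappa G\sqrt B .
$$

Choose $\theta$ with $\langle\theta,z\rangle=-7\kappa\|z\|$, and use $|\langle\theta^\circ,z\rangle|\le\kappa\|z\|$. $\square$

A single direction gives only one Frank–Wolfe step. Moreover, the correction changes the correlation of that direction with the gradient, and could destroy the descent. The negative term $-6\|z\|$ in (5) will pay for this effect in the next step.

## 5 Multi-Direction Simulation (General Case)

We now stack $K$ layers, each of which improves the predictions of the layer below. Corrections change in every round, while directions change only between epochs.

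**Algorithm 1.** The parameters are integers $m\ge B\ge1$ and $N,K\ge1$. Put $\mu=K^{-1/2}$, $\gamma_j=2/(j+1)$ and $p_t^0=g_t^0=0$.

1. Draw the sketches. Independently for each layer $j\le K$, draw $(w_1^j,\eta^j)$ as in Lemma 4.4 with $d=2m$.
2. In each round $t$ of epoch $I_e$, for $e=1,\dots,N$:
   - Compute $p_t^1,\dots,p_t^K$ by (4). Layer $j$ uses baseline $p_t^{j-1}$, direction $w_e^j$, weight $\gamma_j$ and its own correction.
   - Predict $\hat b_t=\operatorname{clip}_1(p_t^K)$.
   - On seeing $b_t$, compute each $g_t^j$ and update the corrections by (4).
3. At the end of epoch $I_e$, let $z_e^j=\sum_{t\in I_e}g_t^ja_t$. Update $w_e^j$ as in Lemma 4.4 with

$$
H_e^j=\frac12\Big(I_{2m}-\frac{\sum_{t\in I_e}g_t^{j-1}S_t}{\kappa\,(B+\|z_e^{j-1}\|)}\Big). \tag{6}
$$

4. After $N$ epochs, restart with fresh randomness.

Step 3 needs only the running sums $z_e^{j-1}$ and $\sum_tg_t^{j-1}S_tw_e^j$. The algorithm therefore stores $O(Km)$ numbers. If a zero vector must be normalized, which can happen only when (3) fails, it keeps the old direction.

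### 5.1 Sufficient Descent across Layers

Consider one run of $T_0=NB$ rounds, and let $\mathcal G$ be the event that (3) holds in all its epochs. Since $|g_t^j|\le1$, on $\mathcal G$ we have $0\preceq H_e^j\preceq I_{2m}$.

Fix $M$ with $\|M\|_*\le1$. Let $y_t=\langle A_t,M\rangle$, and take $W$ from Proposition 4.1. Define

$$
D_j=\sum_t\big(f_t(p_t^j)-f_t(y_t)\big),\qquad Z_j=\sum_e\|z_e^j\|,
$$

$$
R_j=\lambda_{\max}\Big(\sum_eH_e^j\Big)-\sum_e(w_e^j)^\top H_e^jw_e^j,\qquad
V=\frac{7\kappa GT_0}{\sqrt B}+\sum_t\big|\langle S_t,W\rangle-y_t\big| .
$$

**Proposition 5.1 (Sufficient descent).** *On $\mathcal G$, for $1\le j\le K$,*

$$
D_j\le(1-\gamma_j)D_{j-1}+\gamma_j\big(V+2\kappa BR_j+3\kappa Z_{j-1}-6\kappa Z_j\big)+\frac{2\kappa^2\gamma_j^2T_0}\mu . \tag{7}
$$

*Proof.* For $j=1$ we have $\gamma_1=1$, $Z_0=0$ and $H_e^1=I_{2m}/2$, so $R_1=0$. The claim follows from (5), because $f_t(q_t)-f_t(y_t)\le\kappa+1\le2\kappa^2/\mu$.

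Now let $j\ge2$ and fix an epoch $I_e$. Write $\gamma=\gamma_j$, $w=w_e^j$ and $H=H_e^j$. Write $p_t',g_t',z'$ for the quantities of layer $j-1$. Let $\theta^\circ$ and $q_t$ be given by Lemma 4.3 for $w$.

Since $|q_t-p_t'|\le\kappa+2\le2\kappa$, smoothness gives

$$
f_t\big((1-\gamma)p_t'+\gamma q_t\big)\le f_t(p_t')+\gamma g_t'(q_t-p_t')+2\kappa^2\gamma^2/\mu .
$$

By convexity and $|g_t'|\le1$,

$$
g_t'(q_t-p_t')\le g_t'\big(q_t-\langle S_t,W\rangle\big)+\big|\langle S_t,W\rangle-y_t\big|-\big(f_t(p_t')-f_t(y_t)\big).
$$

Both $W$ and $ww^\top$ have trace one, so (6) gives

$$
\begin{aligned}
\sum_{t\in I_e}g_t'\big(q_t-\langle S_t,W\rangle\big)
&=2\kappa(B+\|z'\|)\,\langle H,W-ww^\top\rangle+\langle\theta^\circ,z'\rangle\\
&\le2\kappa B\,\langle H,W-ww^\top\rangle+3\kappa\|z'\| .
\end{aligned}
$$

The inequality uses $\langle H,W-ww^\top\rangle\le1$ and $\|\theta^\circ\|\le\kappa$.

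Insert these three bounds into (5), subtract $\sum_{t\in I_e}f_t(y_t)$, and sum over the epochs. The terms $\langle H,W-ww^\top\rangle$ sum to at most $R_j$, which gives (7). $\square$

The last term of (7) does not contain the factor $n/m$ of the Basic Example. The number of layers can therefore be independent of $n$.

### 5.2 Formal Theorem and Limitations of the Multi-Direction Simulation

**Theorem 5.2 (Upper bound, formal).** *There is an absolute constant $C_2$ such that, for every sequence and every $T$, Algorithm 1 satisfies*

$$
\mathbb E\,\mathrm{Reg}_T\le C_2\,(T+NB)\Big(\frac1{\sqrt K}+\sqrt{\frac n{mB}}+\frac{\log(2mN)}{\sqrt N}+\frac1{\sqrt m}+N4^{-m}\Big). \tag{8}
$$

*It can be implemented with $O(KmN\log(2nmNK))$ bits and $\operatorname{poly}(n,m,N,K)$ time per round.*

*Proof.* Consider one run. On $\mathcal G$, multiply (7) by $j(j+1)/2$ and sum over $j$. The terms $D_j$ telescope. For $j\ge1$, the coefficient of $Z_j$ is at most $3\kappa(j+1)-6\kappa j\le0$, and $Z_0=0$. Since $\gamma_j^2\,j(j+1)/2\le2$, we obtain

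$$
D_K\le V+2\kappa B\sum_{j=1}^K\frac{2j}{K(K+1)}R_j+\frac{8\kappa^2T_0}{\mu K}.
$$

The event $\mathcal G$ depends only on the sketches. Condition on sketches in $\mathcal G$ and on the randomness of layers $1,\dots,j-1$. The matrices $H_1^j,\dots,H_N^j$ are then fixed, while $(w_1^j,\eta^j)$ retains its law. By Lemma 4.4, the conditional expectation of $R_j$ is at most $\sqrt N(3+\log(2mN))$.

By Proposition 4.1 and $B\le m$,

$$
\mathbb EV\le T_0\Big((7\sqrt2\,\kappa+2)\sqrt{\frac n{mB}}+\frac4{\sqrt m}\Big).
$$

By (F1), the regret of the run against $M$ is at most $D_K+\mu T_0/2$. Outside $\mathcal G$, an event of probability at most $2N4^{-m}$, it is at most $2T_0$. The expected regret of the run is therefore at most $C_2T_0$ times the last factor of (8).

For general $T$, let $M$ be the minimizer in (1), which is not random. Pad the final run with $A_t=0$ and $b_t=0$; this cannot lower the regret against $M$. There are at most $T/T_0+1$ runs, which gives (8).

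Appendix B.1 shows that $O(N\log(2nmNK))$ bits per number suffice. $\square$

**Corollary 5.3 (Learning time).** *There is an absolute constant $C_3$ with the following property. Let $\varepsilon\in(0,1)$, $L=\log(2n/\varepsilon)$ and $s\ge C_3\sqrt n\,L^3\varepsilon^{-6}$. Then an $s$-bit learner satisfies, for all $T$,*

$$
\mathbb E\,\mathrm{Reg}_T\le\frac\varepsilon8(T+T_0),\qquad\text{where}\quad T_0\le C_3\Big(\frac{L^2}{\varepsilon^2}+\frac{L^5}{\varepsilon^8}\cdot\frac ns\Big). \tag{9}
$$

*In particular, $T_\varepsilon(n,s)\le T_0$.*

*Proof.* For a large constant $C$, take

$$
K=\Big\lceil\frac C{\varepsilon^2}\Big\rceil,\qquad
N=\Big\lceil\frac{CL^2}{\varepsilon^2}\Big\rceil,\qquad
\frac{C\sqrt n}{\varepsilon^2}\le m\le\frac{2Cn}{\varepsilon^2},\qquad
B=\Big\lceil\frac{Cn}{\varepsilon^2m}\Big\rceil .
$$

Then $B\le m$ and $N\le m^2$. Each of the five terms in (8) is $O(\varepsilon\log C/\sqrt C)$, which gives the regret bound for large $C$. The memory is $O(mL^3\varepsilon^{-4})$. Choosing the largest admissible $m$ that fits in $s$ bits gives the bound on $T_0=NB$. $\square$

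**Corollary 5.4 (Mistake bound).** *Let $\varepsilon,s,T_0$ be as in Corollary 5.3, and let the horizon $T\ge2$ be known. Suppose some $M^\star$ with $\|M^\star\|_*\le1$ satisfies $|b_t-\langle A_t,M^\star\rangle|\le\varepsilon/8$ for all $t$. Then there is a learner with $O(s\log T)$ bits for which the expected number of rounds with $|\hat b_t-b_t|>\varepsilon$ is $O(T_0\log T)$.*

The proof is in Appendix B.2.

**Remark 5.5.** The regret bound extends to all convex $1$-Lipschitz losses on $[-1,1]$, including the rescaled squared loss. Extend the loss with slope $-1$ on the left and $+1$ on the right, and take its Moreau envelope. Properties (F1)–(F3) then hold with that loss in place of $|p-b_t|$.

The method has three limitations. The sequence must not depend on the learner's random predictions. The powers of $1/\varepsilon$ and $\log n$ are not optimized. Finally, the learner predicts measurements and does not return a matrix that fits them.

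## 6 Lower Bounds: Two Case Studies

Both lower bounds adapt known arguments. In each case the comparator has zero loss and the sequence is random, so averaging gives a fixed hard sequence. We fix the learner's random string and write $\sigma_t$ for its memory after round $t$.

### 6.1 Diagonal Measurements

This is a noiseless form of the hide-and-seek argument of Shamir (2014).

**Proposition 6.1.** *Let $n\ge16$ and $T\le1+n/(400s)$. Every $s$-bit learner has $\mathbb E\,\mathrm{Reg}_T\ge T/4$ on some sequence.*

*Proof.* Choose $i$ uniformly from $\{1,\dots,n\}$ and let $M^\star=e_ie_i^\top$. Let $A_t=\operatorname{diag}(x_t)$ for independent uniform $x_t\in\{\pm1\}^n$, so that $b_t=x_{t,i}$. Call this law $P_i$. Under the reference law $P_0$, each $b_t$ is instead an independent uniform sign.

One round has density $1+b_tx_{t,i}$ under $P_i$ relative to $P_0$. The likelihood ratio of $(\sigma_1,\dots,\sigma_t)$ is therefore the $P_0$-martingale

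$$
\Lambda_t=\prod_{\tau\le t}(1+\rho_{\tau,i}),\qquad
\rho_{\tau,i}=\mathbb E_0[\,b_\tau x_{\tau,i}\mid\sigma_{\tau-1},\sigma_\tau\,].
$$

Under $P_0$, the $n$ signs $b_\tau x_{\tau,i}$ are independent of each other and of $\sigma_{\tau-1}$. Pinsker's inequality and the chain rule for mutual information give

$$
\sum_i\mathbb E_0\rho_{\tau,i}^2\le2\sum_iI(b_\tau x_{\tau,i};\sigma_\tau\mid\sigma_{\tau-1})\le2s\log2 .
$$

Let $\tilde\Lambda$ be $\Lambda$ stopped when it first exceeds $2$. Then

$$
(1-\Lambda_t)_+\le|1-\tilde\Lambda_t|,\qquad
\mathbb E_0(1-\tilde\Lambda_t)^2\le4\sum_{\tau\le t}\mathbb E_0\rho_{\tau,i}^2 .
$$

Hence, for $t\le T$, the total variation distance between the laws of $\sigma_{t-1}$ under $P_i$ and $P_0$, averaged over $i$, is at most

$$
2\sqrt{2(t-1)s\log2/n}\le1/8 .
$$

The prediction is a function of $(\sigma_{t-1},x_t)$, and $x_t$ is uniform and independent of $\sigma_{t-1}$ under every law. Under $P_0$,

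$$
\frac1n\sum_iP_0(\hat b_tx_{t,i}>0)\le\frac12+\frac1{2n}\mathbb E\Big|\sum_ix_{t,i}\Big|\le\frac58 .
$$

Under the true law, the prediction thus has the correct sign with probability at most $3/4$. Otherwise its loss is at least $1$. $\square$

### 6.2 Matching Measurements

We use the following case of the main technical theorem of Gavinsky et al. (2008). There is a constant $c_0>0$ with this property. Let $4\mid n$ and $1\le k\le c_0\sqrt n$. Let $x$ be uniform on a subset of $\{\pm1\}^n$ of size at least $2^{n-k}$, and let $E$ be an independent uniform matching with $n/4$ edges. Then the total variation distance of $(x_ix_j)_{ij\in E}$ from uniform, averaged over $E$, is at most $1/8$.

**Proposition 6.2.** *There is $c>0$ such that, if $s\le c\sqrt n$, then for every $T$, every $s$-bit learner has $\mathbb E\,\mathrm{Reg}_T\ge T/8$ on some sequence.*

*Proof.* By ignoring at most three coordinates, assume $4\mid n$. Let $M^\star=xx^\top/n$ for uniform $x\in\{\pm1\}^n$. In round $t$, draw a fresh matching $E_t$ with $n/4$ edges and a fresh uniform sign $\chi_t$. Put

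$$
(A_t)_{ij}=(A_t)_{ji}=\chi_tx_ix_j\quad\text{for }ij\in E_t,
$$

and set all other entries to zero. Then $\|A_t\|_2=1$ and $b_t=\langle A_t,M^\star\rangle=\chi_t/2$.

Condition on all earlier matchings and signs. Then $\sigma_{t-1}$ is a function of $x$, and it partitions the cube into at most $2^s$ cells. With probability at least $7/8$, the cell containing $x$ has size at least $2^{n-s-3}$.

For small $c$, the cited theorem applies to such a cell. The pair $(A_t,\chi_t)$ is then within total variation $1/8$ of a pair in which $\chi_t$ is independent of $A_t$. So the prediction has the correct sign with probability at most $\frac12+\frac18+\frac18$. Otherwise its loss is at least $1/2$. $\square$

## 7 Conclusions

The semidefinite lift of matrix sensing can be simulated in far less memory than one column of the unknown matrix occupies. At fixed accuracy, learning becomes possible at $\tilde\Theta(\sqrt n)$ bits, and above that threshold it takes $\tilde\Theta(1+n/s)$ rounds. The optimal dependence on the accuracy remains open, as does the threshold against an adversary who reacts to the predictions.

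## References

- S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. NeurIPS, 2018.
- J. Altschuler, P. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. Preprint, 2024.
- A. Andoni, H. Nguyen. Eigenvalues of a matrix in the streaming model. SODA, 2013.
- R. Arriaga, S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, 2006.
- A. Beygelzimer, E. Hazan, S. Kale, H. Luo. Online gradient boosting. NeurIPS, 2015a.
- A. Beygelzimer, S. Kale, H. Luo. Optimal and adaptive algorithms for online boosting. ICML, 2015b.
- S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.
- G. Buzaglo, D. Garber, E. Hazan, O. Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.
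- Y. Carmon, J. Duchi, A. Sidford, K. Tian. A rank-1 sketch for matrix multiplicative weights. COLT, 2019.
- L. Chen, H. Hassani, A. Karbasi. Online continuous submodular maximization. AISTATS, 2018.
- K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. STOC, 2009.
- Y. Freund. Boosting a weak learning algorithm by majority. *Inf. Comput.*, 1995.
- D. Garber. On the regret minimization of nonconvex online gradient ascent for online PCA. COLT, 2019.
- D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM J. Comput.*, 2008.
- D. Gosset, J. Smolin. A compressed classical description of quantum states. TQC, 2019.
- D. Hanson, F. Wright. A bound on tail probabilities for quadratic forms in independent random variables. *Ann. Math. Statist.*, 1971.
- E. Hazan. Sparse approximate solutions to semidefinite programs. LATIN, 2008.
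- Z. Ma, I. Molybog, J. Lavaei, S. Sojoudi. Over-parametrization via lifting for low-rank matrix sensing: conversion of spurious solutions to strict saddle points. ICML, 2023.
- B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.
- R. Raz. Exponential separation of quantum and classical communication complexity. STOC, 1999.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
- T. Shen, J. Yang, J. He, K. Gao, Z. Zheng, Z. Ma. Escaping local minima provably in non-convex matrix sensing: a deterministic framework via simulated lifting. arXiv:2602.05887, 2026.
- V. Srinivas, D. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. STOC, 2022.
- J. Steinhardt, J. Duchi. Minimax rates for memory-bounded sparse linear regression. COLT, 2015.
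- D. Sutter, M. Berta, M. Tomamichel. Multivariate trace inequalities. *Commun. Math. Phys.*, 2017.
- K. Tsuda, G. Rätsch, M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.
- A. Yurtsever, M. Udell, J. Tropp, V. Cevher. Sketchy decisions: convex low-rank matrix optimization with optimal storage. AISTATS, 2017.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Additional Details of Section 4

### A.1 Proof of Proposition 4.1

Write $\Omega_k\Omega_k^\top=I_n+\Delta_k$. Each $\Delta_k$ is symmetric with zero diagonal. By four-wise independence, its entries above the diagonal are centered and uncorrelated, with variance $1/m$. Hence, for every fixed matrix $X$,

$$
\mathbb E\langle X,\Delta_k\rangle^2=\frac1m\sum_{i<j}(X_{ij}+X_{ji})^2\le\frac2m\|X\|_F^2. \tag{10}
$$

Factor $M=U_1U_2^\top$ with $\|U_1\|_F^2=\|U_2\|_F^2=\|M\|_*$, and put

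$$
Y=\frac1{\sqrt2}\begin{bmatrix}\Omega_1^\top U_1\\ \Omega_2^\top U_2\end{bmatrix},\qquad \tau=\|Y\|_F^2 .
$$

For $A=A_t$ we have $\langle S_t,YY^\top\rangle=\langle A,(I_n+\Delta_1)M(I_n+\Delta_2)\rangle$. Therefore

$$
\langle S_t,YY^\top\rangle-\langle A,M\rangle
=\langle AM^\top,\Delta_1\rangle+\langle M^\top A,\Delta_2\rangle+\langle A\Delta_2M^\top,\Delta_1\rangle .
$$

By (10), each of the first two terms has second moment at most $2/m$. For the third, apply (10) to $\Delta_1$ and then to each entry of $A\Delta_2M^\top$. Its second moment is at most

$$
\frac4{m^2}\|A\|_F^2\|M\|_F^2\le\frac{4n}{m^2}.
$$

Also, $\tau=\|M\|_*+\frac12\sum_k\langle U_kU_k^\top,\Delta_k\rangle$ has mean at most $1$ and variance at most $1/m$. So $\mathbb E(\tau-1)_+\le m^{-1/2}$. Set

$$
W=\frac{YY^\top}{\max(1,\tau)}+(1-\tau)_+\,e_1e_1^\top\in\mathcal D_{2m}.
$$

Since $S_t$ has zero diagonal and $|\langle A,M\rangle|\le1$,

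$$
|\langle S_t,W\rangle-\langle A,M\rangle|\le|\langle S_t,YY^\top\rangle-\langle A,M\rangle|+(\tau-1)_+ .
$$

Taking expectations gives the bound $(2\sqrt2+1)/\sqrt m+2\sqrt n/m$. $\square$

### A.2 Proof of Proposition 4.2

Let $\mathcal V=\operatorname{span}\{A_t:t\in I\}$, which has dimension at most $m$. Equip it with the norm

$$
\nu(X)=\|X\|_2+\|X\|_F/\sqrt m .
$$

The unit ball or sphere of any normed space of dimension at most $m$ has a $1/4$-net of size at most $9^m$.

**The bilinear sketch.** Fix $X\in\mathcal V$ with $\nu(X)\le1$, and vectors $u,v$ in the unit ball of $\mathbb R^m$. Then $u^\top\Omega_1^\top X\Omega_2v$ is a bilinear form in the signs, with coefficient matrix $X\otimes uv^\top/m$. By (2) with $p=2m$, its $L^{2m}$ norm is at most

$$
\frac{C_H}m\big(\sqrt{2m}\,\|X\|_F+2m\|X\|_2\big)\le2C_H .
$$

By Markov's inequality, its absolute value exceeds $108C_H$ with probability at most $54^{-2m}$. A union bound over $1/4$-nets for $X,u,v$ gives total failure probability at most $9^{3m}54^{-2m}=4^{-m}$.

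The supremum of a trilinear form over the three balls is at most four times its largest absolute value on these nets. Thus, with probability at least $1-4^{-m}$,

$$
\|\Omega_1^\top X\Omega_2\|_2\le432\,C_H\,\nu(X)\qquad\text{for all }X\in\mathcal V .
$$

**The linear sketch.** For a unit vector $x$, the quantity $\|\Phi x\|^2$ is a quadratic form in the signs with matrix $I_{m'}\otimes xx^\top/m'$. By (2), the $L^{2m}$ norm of $\|\Phi x\|^2-1$ is at most

$$
C_H\big(\sqrt{2/C_1}+2/C_1\big)\le1/24
$$

once $C_1$ is large. So $|\|\Phi x\|^2-1|>1/4$ has probability at most $36^{-m}$.

Take a union bound over a $1/4$-net of the Frobenius unit sphere of $\mathcal V$. Passing from the net to the sphere loses a factor of $2$. Thus, with probability at least $1-4^{-m}$,

$$
\tfrac12\|X\|_F^2\le\|\Phi\operatorname{vec}X\|^2\le\tfrac32\|X\|_F^2\qquad\text{for all }X\in\mathcal V .
$$

**Conclusion.** On both events, $\|a_t\|^2\le3n/(2m)\le G^2$. For $X=\sum_tc_tA_t$, we also have

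$$
\nu(X)\le\sum_t|c_t|+\sqrt2\,\Big\|\sum_tc_ta_t\Big\|,\qquad
\Big\|\sum_tc_tS_t\Big\|_2=\|\Omega_1^\top X\Omega_2\|_2 .
$$

So (3) holds with $\kappa=\max\{2,432\sqrt2\,C_H\}$. $\square$

### A.3 Proof of Lemma 4.4

As in Buzaglo et al. (2026), the analysis extends the step size to the complex plane. A related complex-analytic method underlies the trace inequalities of Sutter et al. (2017). Step sizes whose reciprocals follow an arcsine law appear, for another purpose, in Altschuler and Parrilo (2024).

**A scalar inequality.** We claim that every $c\in\mathbb C$ satisfies

$$
\operatorname{Re}c\le\Psi(c):=\frac2\pi\int_0^{\pi/2}\cos\vartheta\,\log\Big|1+\frac c{\cos\vartheta}\Big|\,d\vartheta
+\frac1\pi\int_0^\infty\frac x{\sqrt{1+x^2}}\log\Big|1+\frac{c^2}{x^2}\Big|\,dx . \tag{11}
$$

On $\operatorname{Re}c>0$, principal logarithms give a holomorphic function $\psi$ with real part $\Psi$. For real $c>1$, differentiating and substituting $v=\sqrt{1+x^2}$ gives

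$$
\psi'(c)=1-\frac{2c}\pi\Big(\int_0^{\pi/2}\frac{d\vartheta}{c+\cos\vartheta}-\int_1^\infty\frac{dv}{v^2+c^2-1}\Big)=1,
$$

because both integrals equal $\arccos(1/c)/\sqrt{c^2-1}$. Since $\psi(0+)=0$, the identity theorem gives $\psi(c)=c$ on the right half-plane.

For the left half-plane, take $\operatorname{Re}c>0$ and write $c=(\zeta+\zeta^{-1})/2$ with $0<|\zeta|\le1$. Then $0<\operatorname{Re}\zeta\le\operatorname{Re}c$, and

$$
2\zeta(c+\cos\vartheta)=(1+\zeta e^{i\vartheta})(1+\zeta e^{-i\vartheta}).
$$

Expanding the logarithms in Fourier series yields

$$
\Psi(c)-\Psi(-c)=\frac2\pi\int_0^\pi\cos\vartheta\,\log|c+\cos\vartheta|\,d\vartheta=2\operatorname{Re}\zeta .
$$

Hence $\Psi(-c)\ge-\operatorname{Re}c$. Finally, $\Psi$ is upper semicontinuous by Fatou's lemma, so (11) also holds on the imaginary axis.

**Application to the iterates.** Let $\eta_0=N^{-1/2}$, and let $u$ be a unit top eigenvector of $\sum_eH_e$, with eigenvalue $\lambda$. Put

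$$
F(z)=(I_d+zH_N)\cdots(I_d+zH_1),\qquad P(z)=u^\top F(z)u .
$$

Since $P(0)=1$ and $P'(0)=\lambda$, we can factor $P(\eta_0z)=\prod_k(1+c_kz)$ with $\sum_kc_k=\eta_0\lambda$. For real $y$ we have $|P(iy)|\le(1+y^2)^{N/2}$. Summing (11) over $k$ therefore gives

$$
\eta_0\lambda\le\mathbb E\big[\cos\vartheta\,\log\|F(\eta)\|_2\big]+\frac N\pi\int_0^\infty\min(x,1)\log\Big(1+\frac{\eta_0^2}{x^2}\Big)dx . \tag{12}
$$

The integral over $[0,1]$ equals $\frac12\log(1+\frac1N)+\frac1{2N}\log(N+1)$. The integral over $[1,\infty)$ is at most $1/N$. So the second term of (12) is at most $(3+\log(N+1))/(2\pi)$.

For a fixed unit vector $v$, we have $\mathbb E\log\langle v,w_1\rangle^2\ge-\log(4d)$. Indeed, write $w_1=g/\|g\|$ for a standard Gaussian $g$, and use $\mathbb E\log g_1^2>-\log4$ and $\mathbb E\log\|g\|^2\le\log d$. Taking $v$ to be a top right singular vector of $F(\eta)$,

$$
\log\|F(\eta)\|_2\le\tfrac12\log(4d)+\mathbb E_{w_1}\sum_e\log\|(I_d+\eta H_e)w_e\| .
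$$

Each summand is at most $\eta\,w_e^\top H_ew_e+\eta^2/2$, and also at most $\eta$. It is therefore at most $\eta\big(w_e^\top H_ew_e+\min(\eta,1)\big)$.

Since $\cos\vartheta\ge1-2\vartheta/\pi$, we have $\mathbb E\min(\eta,1)\le\eta_0(1+\log(1/\eta_0))$. Substituting into (12) and using $\eta\cos\vartheta=\eta_0$,

$$
\eta_0\Big(\lambda-\mathbb E\sum_ew_e^\top H_ew_e\Big)
\le\frac{\log(4d)}\pi+1+\frac{\log N}2+\frac{3+\log(N+1)}{2\pi}\le3+\log(dN).\qquad\square
$$

## B Additional Details of Section 5

### B.1 Finite Precision

Let $Q=2nmNK$, and cap each $\eta^j$ at $N$. The cap is active with probability at most $1/N$, so it changes the expectation of $R_j$ by at most $1$.

On $\mathcal G$, every quantity in Algorithm 1 is then at most $Q^{O(1)}$ in absolute value, and every denominator is at least $Q^{-O(1)}$. Use fixed-point arithmetic with $\beta$ fractional bits, keeping each $g_t^j$ in $[-1,1]$. Each assignment, including the rounding of inputs and initial values, then has error at most $Q^{O(1)}2^{-\beta}$. Outside $\mathcal G$, saturate any overflow. The prediction is still clipped, so the bound of $2$ per round remains valid.

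For the analysis, define $z_e^j$ and $H_e^j$ exactly from the *stored* gradients. Let $w_e^j$ be the exact iterates of Lemma 4.4 for these matrices. The matrices $H_e^j$ still do not depend on the randomness of layer $j$, so that lemma applies.

We have $I_{2m}\preceq I_{2m}+\eta^jH_e^j\preceq(1+N)I_{2m}$. One normalized update therefore multiplies the distance between the stored and exact directions by at most $2(1+N)$, before rounding. There are only $N$ such updates, so this distance stays below $Q^{O(N)}2^{-\beta}$.

The proofs of (5) and (7) use only the one-step relations (4). With the stored $p,g,\theta$ and the exact $w$, these relations hold up to $Q^{O(N)}2^{-\beta}$. Their errors enter the inequalities additively, with coefficients at most $Q^{O(1)}$. A suitable $\beta=O(N\log Q)$ thus adds at most $1$ to the regret of a run. Both this error and the effect of the cap are absorbed into $C_2$. $\square$

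### B.2 Proof of Corollary 5.4

We use online boost-by-majority (Freund, 1995; Beygelzimer et al., 2015b). Call an error larger than $\varepsilon$ a *mistake*. By (9) and Markov's inequality, on any fixed subsequence of length $T'$, the learner of Corollary 5.3 makes at most $T'/4+T_0$ mistakes in expectation.

Run $J$ independent copies, where $J$ is the least odd integer with $J\ge8\log T$, and predict their median. Let $x_t^i$ indicate a mistake of copy $i$ in round $t$, and let $k_t^i=x_t^1+\dots+x_t^i$. Define

$$
U_i(k)=\mathbb P\big(k+\operatorname{Bin}(J-i,\tfrac14)>J/2\big),\qquad
\pi_t^i=U_i(k_t^{i-1}+1)-U_i(k_t^{i-1})\in[0,1].
$$

After seeing $b_t$, update copy $i$ with probability $\pi_t^i$, using a fresh coin. Otherwise leave its state unchanged.

The subsequence given to copy $i$ depends only on the data, the coins and the earlier copies. It is therefore independent of that copy's own randomness. Applying the bound above to this subsequence and averaging over the coins gives

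$$
\mathbb E\sum_t\pi_t^i\big(x_t^i-\tfrac14\big)\le T_0 .
$$

By the definition of $U_i$,

$$
U_i(k_t^i)-U_{i-1}(k_t^{i-1})=\pi_t^i\big(x_t^i-\tfrac14\big).
$$

The median makes a mistake only if more than half of the copies do, that is, only if $U_J(k_t^J)=1$. Summing over $i$ and $t$ and applying Hoeffding's inequality, the expected number of mistakes is at most

$$
T\,U_0(0)+JT_0\le Te^{-J/8}+JT_0\le1+JT_0 .\qquad\square
$$
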